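# How Secret Must DP-SGD Batches Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy amplification for DP-SGD is proved under the assumption that batches come from an ideal sampler and stay secret. We determine, up to logarithmic factors, how far this assumption can be relaxed. A sampler can afford to leak about $\sigma^2$ bits per batch, where $\sigma$ is the noise multiplier, and larger batches do not raise this limit.

On one side, a fixed, data-independent checksum of $\tilde O(1+\sigma^2)$ bits per batch removes all amplification, for every record and every sampler, including Poisson subsampling. On the other side, Poisson subsampling and shuffling withstand arbitrary leakage of $\sigma^2/\mathrm{polylog}$ bits per batch, apart from roughly as many participations as that many bits could name outright. This holds against adaptive queries in any dimension. We also bound the privacy loss of every sampler that uses each record once per epoch, in terms of its entropy alone, and show that the bound is tight up to logarithmic factors.

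## 1 Introduction

DP-SGD (Abadi et al., 2016) trains a model on noisy sums of clipped gradients over mini-batches. Much of its privacy comes from *amplification*: the analyst does not know which batches contain a given record.

Chua et al. (2024a) showed that this effect depends strongly on the batch sampler. When batches have a fixed size, the non-differing records leak the location of the differing one, and shuffling can be far less private than Poisson subsampling. They also observed that amplification by shuffling would vanish if the non-differing records could have norm $L\to\infty$, although clipping permits only $L\le1$. They left open the analysis of other data loaders.

**Batch samplers with logs.** A fixed batch size is only the simplest departure from independent sampling. A pipeline may balance its batches over public attributes, record per-batch statistics, or reveal something through timing. We model these departures by allowing the sampler to correlate records and to publish a *log*. The batches and the log remain independent of the private data.

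Some loss is unavoidable, since one bit per batch can publish the schedule of record 1. However, $\lambda$ bits can describe only about $\lambda$ of the $b$ members of a batch. One might therefore expect a log with $\lambda\ll b$ to be harmless for almost everyone. This brings us to our question:

> *How much can a batch sampler leak, or deviate from the ideal, before amplification fails?*

### 1.1 Our Contributions

We study the Adaptive Batch Linear Queries mechanism $\mathrm{ABLQ}_{\mathcal B}$, of which DP-SGD with sampler $\mathcal B$ is a post-processing. We write $\mathcal D,\mathcal P,\mathcal S$ for the deterministic, Poisson and shuffle samplers.

**Any sampler with a checksum vs $\mathcal D$.** A checksum of $\tilde O(1+\sigma^2)$ bits per batch is as harmful as publishing the batches (Theorem 4.1). The same checksum works for all records, and the attack uses a non-adaptive scalar query. It follows that a sampler with no log, fixed-size batches and nearly maximal entropy can provide no amplification at all (Corollary 4.2).

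**$\mathcal P$ and $\mathcal S$ with a log vs without.** No log that is shorter by a polylogarithmic factor can do this. Below that threshold, Poisson subsampling keeps its usual dominating pair with nearly the same parameters, except that an $\tilde O((1+\lambda)/b)$ fraction of participations become public (Theorem 4.3). Shuffling has the same threshold (Theorem 4.4).

**Arbitrary samplers.** We give a query-independent pair that approximately dominates $\mathrm{ABLQ}_{\mathcal B}$ for every $\mathcal B$ (Theorem 3.1). From it we derive a privacy bound that depends only on entropy (Theorem 4.5), together with a matching lower bound (Proposition 4.6).

The table summarizes the results for $E$ epochs of $T$ batches, omitting logarithmic factors and assuming $\varepsilon\le1$. The upper bounds hold for every record once the indices are publicly rotated at random in each epoch.

| Sampler | $\sigma^2\varepsilon^2$ |
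|---|---|
| Deterministic | $E$ |
| Shuffle, worst log with $\lambda\gg\sigma^2$ | $E$ |
| Shuffle, any log with $1\le\lambda\ll\sigma^2$ | at most $1+E\,(1/T+\lambda/b)$ |
| Any sampler missing $\lambda T$ nats of entropy per epoch | at most $1+E\,(1/T+\lambda/b+\lambda/\sigma^2)$ |

These results are asymptotic. The constants are large, and polylogarithmic gaps remain between the upper and lower bounds.

### 1.2 Technical Overview

**The attack.** Give the records nearly orthogonal sign vectors, and publish their sum over each batch. Each non-differing record has a small inner product with the target's vector, so this inner product can be multiplied by a large $L$ without violating the clipping bound. Comparing the noisy answer with the published sum then reveals the target's participation with a signal of size $L$. This realizes the $L>1$ thought experiment of Chua et al. with valid queries.

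**Short logs.** The converse must cover nonlinear logs, and each record faces its own attacker. We show that batches on which too many attackers succeed are exponentially rare. To do so, we delete many correctly identified members and use the attackers to describe them cheaply. Deleting $w$ members can move a query by $w$, but a short correction reduces this to $\tilde O(\sqrt w)$. This square root is the source of the threshold $\sigma^2$.

**Arbitrary samplers.** Up to negligible error, Gaussian noise contains the contribution of $\sigma^2/\mathrm{polylog}$ random dummy records as an independent summand. Every adaptive attacker can therefore be simulated from batches padded with dummies. If the sampler has high entropy, a record's true position is hard to tell from a dummy position.

**Related work.** Existing analyses mostly treat one secret sampler at a time. They cover shuffling (Erlingsson et al., 2019; Feldman et al., 2021; Chua et al., 2024b; Ertan & van Dijk, 2026), fixed-size sampling (Lebeda et al., 2024; Birrell et al., 2024), and balls-and-bins sampling and its variants (Chua et al., 2024c; Choquette-Choo et al., 2024; Feldman & Shenfeld, 2025; Dong & Özgür, 2026). Balle et al. (2023) analyze a particular imperfect shuffler, and Sasy & Ohrimenko (2019) design samplers that hide their memory accesses.

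Bun et al. (2022) showed that cluster sampling can give almost no amplification. Such samplers have low entropy, unlike ours. Kifer & Machanavajjhala (2011) showed that exact statistics of the *data* can undermine a noisy release, and our attack is an analogue for statistics of the *sampler*.

Several ingredients are borrowed. The checksum is the sketch of Alon et al. (1999), reduced modulo an integer. The short correction is Maurey's empirical method (Pisier, 1981). The counting resembles the encoding argument of Alweiss et al. (2021). Bounding posterior participation probabilities is also the approach of Erlingsson et al. (2019) and Choquette-Choo et al. (2023).

## 2 Differential Privacy

### 2.1 Adaptive Batch Linear Queries Mechanism

A sampler $\mathcal B$ outputs batches $S_1,\dots,S_T\subseteq[n]$ and a finite-valued log $M$, independently of the dataset $(x_1,\dots,x_n)$. At step $t$, a query method sees $M,g_1,\dots,g_{t-1}$ and chooses a map $\psi_t$ from records to the unit ball of $\mathbb R^d$. It receives
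$$g_t=\sum_{j\in S_t}\psi_t(x_j)+e_t,\qquad e_t\sim\mathcal N(0,\sigma^2I_d).$$
The output of $\mathrm{ABLQ}_{\mathcal B}$ is $(M,g_1,\dots,g_T)$.

Let $\pi_q$ be the law of a set that contains each index independently with probability $q$. The Poisson sampler draws independent batches from $\pi_q$, and there $b=qn$. A *one-epoch* sampler puts each index $j$ in exactly one batch $\tau_j$, and there $b=n/T$. The shuffle sampler is uniform among one-epoch assignments with equal batch sizes.

To *rotate* a batch or an epoch, add one uniform element of $\mathbb Z_n$ to all its indices and append that element to the log.

Throughout, $n\ge2$, information is measured in nats, and
$$\ell=\ln n,\qquad \Lambda=\lambda+\ell .$$

### 2.2 Adjacency Notions

We use zero-out adjacency (Kairouz et al., 2021): a record $x_i$ is replaced by $\bot$, on which all queries vanish. Write $s=1$ if $x_i$ is present and $s=0$ otherwise, and put $X_t=\mathbf 1\{i\in S_t\}$.

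We often split the noise. For $\sigma^2=\sigma_1^2+\sigma_2^2$, let
$$W_t=\sum_{j\in S_t\setminus\{i\}}\psi_t(x_j)+\mathcal N(0,\sigma_1^2I),\qquad Y_t=sX_t+\mathcal N(0,\sigma_2^2).\tag{1}$$
With $u=\psi_t(x_i)$, the vector $W_t+Y_tu+\mathcal N(0,\sigma_2^2(I-uu^\top))$ has the conditional law of $g_t$ for both values of $s$. For upper bounds, we may therefore release $(W_t,Y_t)$ in place of $g_t$.

### 2.3 Hockey Stick Divergence

Let $D_{e^\varepsilon}(P\|Q)=\sup_A\{P(A)-e^\varepsilon Q(A)\}$. A pair is *$(\varepsilon,\delta)$-close* if this divergence is at most $\delta$ in both directions.

Let $\delta^i_{\mathcal B}(\varepsilon)$ be the least $\delta$ for which the outputs are $(\varepsilon,\delta)$-close for all dimensions, query methods, and adjacent datasets differing at $i$. The mechanism is $(\varepsilon,\delta)$-DP when $\max_i\delta^i_{\mathcal B}(\varepsilon)\le\delta$.

One pair *dominates* another if its divergence is at least as large for all real $\varepsilon$. We use three standard facts.

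* **(F1)** The divergence is jointly convex and does not increase under post-processing. A product of dominating pairs dominates an adaptive composition (Zhu et al., 2022).
* **(F2)** Adaptively composed Gaussian mechanisms with noise $\sigma$ and sensitivities $\rho_j$ are dominated by $(\mathcal N(u,1),\mathcal N(0,1))$, where $u^2=\sum_j\rho_j^2/\sigma^2$ (Dong et al., 2022). This pair is $(u^2/2+u\sqrt{2\ln(1/\beta)},\,\beta)$-close.
* **(F3)** Each member of an $(\varepsilon,\beta)$-close pair can be changed by at most $\beta$ in total variation to give an $(\varepsilon,0)$-close pair (Kairouz et al., 2015).

## 3 Dominating Pairs for $\mathrm{ABLQ}_{\mathcal B}$

**Public batches.** Suppose that all batches are published. By (F2), the worst case for record $i$ is the pair of laws of $(X,\,sX+\mathcal N(0,\sigma^2I_T))$ for $s=1$ and $s=0$. Call its curve $\delta^i_{\rm pub}$. We always have $\delta^i_{\mathcal B}\le\delta^i_{\rm pub}$. For a one-epoch sampler, $\delta^i_{\rm pub}$ is the curve $\delta_{\mathcal D}$ of deterministic batching.

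**Poisson subsampling with occasional exposure.** Define a pair $\mathsf P(q,\sigma,\eta)$ of laws of $(F,Y)$ as follows. Under both laws, $F$ is Bernoulli with mean $\eta$. Under the first law,
$$Y\sim\mathcal N(1,\sigma^2)\ \text{ if }F=1,\qquad Y\sim(1-q)\mathcal N(0,\sigma^2)+q\,\mathcal N(1,\sigma^2)\ \text{ if }F=0 .$$
Under the second law, $Y\sim\mathcal N(0,\sigma^2)$ independently of $F$. The case $\eta=0$ is the usual pair for one Poisson step.

**An arbitrary sampler.** Let $N_{j,t}$ be independent Poisson variables, independent of the sampler. Define the *padded batches* by
$$y_{j,t}=\mathbf 1\{j\in S_t\}+N_{j,t},$$
and let $y_{-i}$ denote $y$ without row $i$.

**Theorem 3.1.** *Let $m\ge1$ be an integer, let $\sigma\ge64m^{3/2}$, and suppose that $\sum_j\mathbb EN_{j,t}\le(\sigma/(64m))^2$ for every $t$. Fix any sampler, any query method, and adjacent datasets differing at $i$. There is a randomized map that, for both values of $s$, takes*
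$$\big(M,\ y_{-i},\ sX+\mathcal N(0,\tfrac{\sigma^2}2I_T)\big)$$
*to within total variation distance $6T\,2^{-m/2}$ of the output of $\mathrm{ABLQ}_{\mathcal B}$.*

The displayed pair involves no queries, records or dimension. The proof is in Appendix E.

## 4 Privacy Loss Comparisons

### 4.1 $\mathrm{ABLQ}_{\mathcal B}$ with a Checksum vs $\mathrm{ABLQ}_{\mathcal D}$

For $\beta\in(0,1)$, set
$$L=2+2\sigma\sqrt{2\ln(2T/\beta)},\qquad k=\lceil4L^2\ell\rceil,\qquad\lambda_*=k\ln(2k).$$
Thus $\lambda_*=\tilde O(1+\sigma^2)$.

**Theorem 4.1.** *There is a function $h$ on subsets of $[n]$, taking at most $e^{\lambda_*}$ values, with the following property. For every sampler whose log determines $h(S_1),\dots,h(S_T)$, every $i\in[n]$ and every $\varepsilon\ge0$,*
$$\delta^i_{\mathcal B}(\varepsilon)\ \ge\ \delta^i_{\rm pub}(\varepsilon)-(1+e^\varepsilon)\beta .$$
*A non-adaptive query method with $d=1$ achieves this bound.*

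The checksum alone says very little. Under Poisson subsampling, its mutual information with a record's schedule is at most $T\lambda_*/n$ on average over the records. The damage comes from combining it with the noisy answers.

Rotation does not help here, because the analyst sees the rotation and can relabel the query. The log can also be removed altogether.

**Corollary 4.2.** *Let $n=bT$. There is an event of probability at least $e^{-\lambda_*T}$ such that the shuffle sampler conditioned on it, with no log, satisfies*
$$\delta^i_{\mathcal B}(\varepsilon)\ge\delta_{\mathcal D}(\varepsilon)-(1+e^\varepsilon)\beta\quad\text{for all } i \text{ and } \varepsilon\ge0 .$$
*Yet, on average over sets of $u$ records, the KL divergence of their positions from independent uniform positions is at most $u(\lambda_*+\ln(n+1))/b$.*

Both proofs are in Appendix A.

### 4.2 $\mathrm{ABLQ}_{\mathcal P}$ with a Log vs Without

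Call a sampler *$(q,\lambda)$-dense* if $M=(M_1,\dots,M_T)$, the pairs $(S_t,M_t)$ are independent, and
$$\mathbb E\Big[\max_S\frac{\Pr[S_t=S\mid M_t]}{\pi_q(S)}\Big]\le e^\lambda\qquad\text{for all }t .$$
This includes Poisson subsampling with any log that takes at most $e^\lambda$ values per batch. It also includes conditioning each batch on any event of probability at least $e^{-\lambda}$, such as a constraint on size or balance.

For $0<\gamma\le\ell$, define
$$\sigma_0(\lambda,\gamma)=850\,\gamma^{-2}\sqrt{\Lambda\ell}\,\min\{\sqrt\Lambda,\ell\}.$$

**Theorem 4.3.** *Let $\mathcal B$ be $(q,\lambda)$-dense. Suppose that $\sigma>\sigma_0=\sigma_0(\lambda,\gamma)$ and $q':=e^\gamma q/(1-q)\le1/2$. There are numbers $\eta_{i,t}\in[0,1]$, with $\sum_i\eta_{i,t}\le40\Lambda/\gamma$ for every $t$, such that*
$$\bigotimes_{t=1}^T\mathsf P\Big(q',\sqrt{\sigma^2-\sigma_0^2},\,\eta_{i,t}\Big)$$
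*dominates $\mathrm{ABLQ}_{\mathcal B}$ at record $i$. If the batches are rotated independently, then every $\eta_{i,t}$ is at most $40\Lambda/(\gamma n)$.*

With rotation, the exposure rate is a fraction $40\Lambda/(\gamma b)$ of the sampling rate $q$. For $q\le n^{-\Omega(1)}$, two choices of $\gamma$ are of interest.

* If $\Lambda=o(\sigma^2/\ell^3)$, a suitable $\gamma=o(1)$ gives rate $(1+o(1))q$ and noise $(1-o(1))\sigma$.
* If $\Lambda=o(\sigma^2\ell+\sigma\ell^{3/2})$, a suitable $\gamma=o(\ell)$ gives rate $n^{o(1)}q$ and noise $(1-o(1))\sigma$. This case includes constant $\sigma$.

In comparison, when $\sigma\ge1$ and $T/\beta\le n^{O(1)}$, Theorem 4.1 removes all amplification with $\lambda=O(\sigma^2\ell^2\ln(2\sigma\ell))$. The proof of Theorem 4.3 is in Appendices B and C.

### 4.3 $\mathrm{ABLQ}_{\mathcal S}$ with a Log vs Without

From now on, a one-epoch sampler is run for $E$ independent epochs. Let $C$ be a sufficiently large absolute constant, fix $\delta\in(0,1/2)$, and put
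$$m=\lceil C\ln(ET/\delta)\rceil,\qquad\varepsilon(\kappa)=\frac{Cm\sqrt{m+E\kappa}}\sigma .$$
Up to logarithmic factors, $\kappa=1$ corresponds to no amplification and $\kappa=1/T$ to full amplification.

**Theorem 4.4.** *Let each epoch be a shuffle with log $(h_1(S_1),\dots,h_T(S_T))$, where each $h_t$ takes at most $e^\lambda$ values. Suppose that $\sigma^2\ge C\Lambda\ell^3$. There are $\kappa_1,\dots,\kappa_n\ge0$ with*
$$\frac1n\sum_i\kappa_i\le C\Big(\frac{\ln(eT)}T+\frac\Lambda b\Big)$$
*such that $\delta^i_{\mathcal B}(\varepsilon(\kappa_i))\le\delta$ whenever $\varepsilon(\kappa_i)\le1$. If the epochs are rotated, the $\kappa_i$ are all equal.*

The batches of a shuffle are dependent, so the steps cannot simply be composed. Instead, we condition the event $\{i\in S_t\}$ on the past answers and on all future batches. This expresses the likelihood ratio as the conditional expectation of a martingale. The details are in Appendix D.

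### 4.4 Arbitrary One-Epoch Samplers

The *entropy deficit* of a one-epoch sampler is
$$\Delta=n\ln T-H(\tau_1,\dots,\tau_n\mid M).$$
Rotation does not change it.

**Theorem 4.5.** *Consider any one-epoch sampler. Let $0<K\le T(\sigma/(64m))^2$ and $\kappa=6/T+44\Delta/K$, and suppose that $\varepsilon(\kappa)\le1$. Then fewer than $K$ records have $\delta^i_{\mathcal B}(\varepsilon(\kappa))>\delta$.*

*In particular, with rotation and $\Delta=\lambda T$, the mechanism is $(\varepsilon(\kappa),\delta)$-DP for some*
$$\kappa=O\Big(\frac1T+\frac\lambda b+\frac{m^2\lambda}{\sigma^2}\Big),$$
*provided that $\varepsilon(\kappa)\le1$.*

The term $\lambda/\sigma^2$ is absent from Theorem 4.4. It appears here because a small average deficit can pay for an occasional full checksum. No bound that depends on entropy alone can avoid it.

**Proposition 4.6.** *Let $1/E\le\eta\le1$, and compute $\lambda_*$ for $ET$ steps. There is a one-epoch sampler with $\Delta\le\eta T\min\{\lambda_*,b\ln T\}$ such that, with or without rotation, every record has*
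$$\delta^i_{\mathcal B}(0)\ge c\,\min\Big\{1,\frac{\sqrt{E(1/T+\eta)}}\sigma\Big\}-2\beta ,$$
*where $c>0$ is an absolute constant.*

Since $(\varepsilon,\delta)$-DP implies $\delta^i_{\mathcal B}(0)\le e^\varepsilon-1+\delta$, all three terms of $\kappa$ are necessary up to logarithmic factors. Both proofs are in Appendix F.

## 5 Conclusion & Future Directions

A sampler spends about $b\ln T$ nats of randomness on each batch, but it can afford to lose only about $\sigma^2$ of them. Beyond that point, the non-differing records can be used to locate any chosen record. Near-uniform positions, near-independence of typical small groups, and nearly maximal entropy therefore do not certify amplification.

Several questions remain. The first is the exact power of $\ln n$ in the threshold. The second is whether the pair in Theorem 3.1 can be sharpened into a useful numerical accountant. Finally, our bounds are information-theoretic. For a cryptographically seeded loader they apply to its idealized version, and they do not address leakage of the seed.

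## Impact Statement

This work shows that data-independent batch metadata can invalidate a privacy guarantee that relies on amplification. Such metadata, and any constraints used to balance batches, should be included in the privacy analysis.

## A Proof of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** Choose $v_1,\dots,v_n\in\{\pm1\}^k$ independently and uniformly. For $i\ne j$, Hoeffding's inequality gives
$$\Pr\big[|\langle v_i,v_j\rangle|>k/L\big]\le2e^{-k/(2L^2)}\le2/n^2 .$$
By a union bound, we can fix vectors with $|\langle v_i,v_j\rangle|\le k/L$ for all $i\neq j$. Define
$$h(S)=\sum_{j\in S}v_j\bmod 2k .$$

Use the dataset $x_j=j$. To attack record $i$, ask at every step the query $\psi(i)=1$ and $\psi(j)=-L\langle v_i,v_j\rangle/k$ for $j\ne i$. Its values lie in $[-1,1]$, and
$$g_t+\frac Lk\Big\langle v_i,\sum_{j\in S_t}v_j\Big\rangle=LX_t+(sX_t+e_t).\tag{2}$$
For a shuffle, the right side is the pair of Chua et al. (2024a) with $1$ replaced by $L$.

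The log and $g_t$ determine the left side of (2) modulo $2L$. With probability at least $1-\beta$, every $t$ has $|e_t|<L/2-1$, and hence $|sX_t+e_t|<L/2$. On this event, rounding to the nearer of $0$ and $L$ modulo $2L$ recovers both $X_t$ and $sX_t+e_t$.

Thus one post-processing produces each member of the public-batch pair to within total variation distance $\beta$. This changes the divergence by at most $(1+e^\varepsilon)\beta$. ∎

**Proof of Corollary 4.2.** Condition on the most likely value of $(h(S_t))_{t\le T}$. The checksums are then constants, so Theorem 4.1 applies with an empty log.

There are at least $T^n/(n+1)^T$ assignments with equal batch sizes. The conditioned sampler is uniform on at least an $e^{-\lambda_*T}$ fraction of them, so $\Delta\le T(\lambda_*+\ln(n+1))$. By Han's inequality, the average entropy of $u$ positions is at least $u/n$ times the total entropy. Their average KL divergence from uniform is therefore at most $u\Delta/n$. ∎

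## B Noisy Linear Queries Identify Few Members of a Dense Set

A *two-query test* is a randomized algorithm with access to a vector $v\in\mathbb R^U$. At most twice, it adaptively chooses a matrix $\Psi$ with columns of norm at most $1$ and receives $\Psi v+\mathcal N(0,\sigma_1^2I)$. It then accepts or rejects.

**Lemma B.1.** *Let $|U|\le n$, $0<\gamma\le\ell$ and $\sigma_1\ge\sigma_0(\lambda,\gamma)$. Let $S\subseteq U$ be a random set whose law is at most $D\pi_q$ pointwise. For each $i\in U$, fix a two-query test with acceptance probability $\varphi_i(v)$. Then, with $\omega=e^\gamma q/(1-q)$,*
$$\mathbb E\sum_{i\in S}\varphi_i(\mathbf 1_S)\le\omega\,\mathbb E\sum_{i\in U\setminus S}\varphi_i(\mathbf 1_S)+12(1+\omega)\frac\Lambda\gamma+De^{-\lambda}.$$

**Proof.** Put $\tilde q=q/(1-q)$, $K=e^{\gamma/3}$, $w=\lceil9\Lambda/\gamma\rceil$ and $R=\lceil\Lambda/\ell\rceil$. Since $\gamma\le\ell\le\Lambda$, we have $w\le10\Lambda/\gamma$, $R\ell\le2\Lambda$ and $K\le n$.

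*Step 1: a short correction.* We claim that there is a set $\mathcal C\subset\mathbb R^U$ of size at most $n^R$ with the following property. For all sets $J\subseteq S\subseteq U$ with $|J|=w$, some $c\in\mathcal C$ satisfies, for every $i$,
$$\varphi_i(\mathbf 1_S)\le K\varphi_i(\mathbf 1_{S\setminus J}+c)+\tfrac1n,\qquad\varphi_i(\mathbf 1_{S\setminus J}+c)\le K\varphi_i(\mathbf 1_S)+\tfrac1n.\tag{3}$$

Write $\zeta=c-\mathbf 1_J$ and $\rho=60\gamma^{-1}\sqrt\Lambda\min\{\sqrt\Lambda,\ell\}$. Call a run of a test *exceptional* if one of its queries has $\|\Psi\zeta\|>\rho$. We first find $c$ such that each test, run on $\mathbf 1_S$, is exceptional with probability at most $n^{-5}$.

If $\Lambda\le\ell^2$, take $\mathcal C=\{0\}$. Then $\|\Psi\zeta\|\le w\le\rho$ always.

Otherwise, let $\mathcal C$ consist of all vectors $\frac wR\sum_{a=1}^R\mathbf 1_{\{j_a\}}$ with $j_a\in U$. Draw the $j_a$ independently and uniformly from $J$. For a fixed $\Psi$ we have $\mathbb E\|\Psi\zeta\|\le w/\sqrt R$, and changing one $j_a$ changes the norm by at most $2w/R$. McDiarmid's inequality gives
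$$\Pr\Big[\|\Psi\zeta\|>\frac w{\sqrt R}(1+4\sqrt\ell)\Big]\le n^{-8},$$
and this threshold is at most $6w\ell/\sqrt\Lambda\le\rho$. A run on $\mathbf 1_S$ is independent of $c$. Hence the exceptional probabilities, summed over the tests, have expectation at most $2n^{-7}\le n^{-5}$, and a suitable $c$ exists.

Now consider a *filtered* run. It answers a query using $\mathbf 1_S+\zeta$ if $\|\Psi\zeta\|\le\rho$, and using $\mathbf 1_S$ otherwise. Apply (F2) with $u=\sqrt2\rho/\sigma_1\le\gamma/(10\sqrt\ell)$. Since $u^2/2+u\sqrt{10\ell}\le\gamma/3$, the filtered run and the run on $\mathbf 1_S$ are $(\gamma/3,n^{-5})$-close.

In particular, the filtered run is exceptional with probability at most $(K+1)n^{-5}\le2n^{-4}$. It can be coupled to agree with the run on $\mathbf 1_S+\zeta=\mathbf 1_{S\setminus J}+c$ unless it is exceptional. This proves (3), with additive error at most $2Kn^{-4}+n^{-5}\le1/n$.

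*Step 2: counting.* Fix $z\in(0,1)$ and define
$$\begin{aligned}
G(S)&=\{i:\varphi_i(\mathbf 1_S)>z\},\\
\tilde G(v)&=\{i:K\varphi_i(v)+1/n>z\},\\
G^+(S)&=\{i:K^2\varphi_i(\mathbf 1_S)+2K/n>z\}.
\end{aligned}$$
Whenever (3) holds, $G(S)\subseteq\tilde G(\mathbf 1_{S\setminus J}+c)\subseteq G^+(S)$. Put
$$F(S',c)=\tilde G(\mathbf 1_{S'}+c)\setminus S',\qquad a(S)=|G^+(S)\setminus S|+w .$$
Call $S$ *heavy* if $|S\cap G(S)|>K\tilde q\,a(S)+w$.

A heavy $S$ has at least $(K\tilde q\,a(S))^w$ ordered tuples $J$ of $w$ distinct elements of $S\cap G(S)$. For each of them, the vector $c$ from Step 1 satisfies $J\subseteq F(S\setminus J,c)$ and $|F(S\setminus J,c)|\le a(S)$. Therefore
$$\mathbf 1\{S\text{ heavy}\}\le\sum_{c\in\mathcal C}\ \sum_{J\subseteq S:\ J\subseteq F(S\setminus J,c)}\big(K\tilde q\,|F(S\setminus J,c)|\big)^{-w},$$
where $J$ ranges over ordered tuples of $w$ distinct elements.

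Multiply by $\pi_q(S)=\tilde q^{\,w}\pi_q(S\setminus J)$, sum over $S$, and reindex by $S'=S\setminus J$. Each pair $(S',c)$ admits at most $|F(S',c)|^w$ tuples, so
$$\pi_q(\text{heavy})\le|\mathcal C|K^{-w}\le e^{2\Lambda-3\Lambda}=e^{-\lambda}/n .$$

*Step 3: integration.* The random set $S$ is heavy with probability at most $De^{-\lambda}/n$. Hence
$$\mathbb E|S\cap G(S)|\le K\tilde q\,\big(\mathbb E|G^+(S)\setminus S|+w\big)+w+De^{-\lambda}.$$
Integrating over $z\in(0,1)$ gives
$$\mathbb E\sum_{i\in S}\varphi_i(\mathbf 1_S)\le K\tilde q\Big(K^2\,\mathbb E\sum_{i\notin S}\varphi_i(\mathbf 1_S)+2K+w\Big)+w+De^{-\lambda}.$$
The lemma follows from $K^3\tilde q=\omega$ and $w+2\le12\Lambda/\gamma$. ∎

## C Proof of Theorem 4.3

Use (1) with $\sigma_1=\sigma_0$, and condition on $M$. For a query at step $t$, let $p=\Pr[i\in S_t\mid M_t,W_t]$. Define
$$\eta_{i,t}(M_t)=\sup\ \frac{\mathbb E[(p-q')_+\mid M_t]}{1-q'}\in[0,1],$$
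where the supremum is over all dimensions and query values.

The numerator equals $\Pr[i\in S_t,\,p>q']-q'\Pr[p>q']$, with both probabilities conditioned on $M_t$. Choose a nearly optimal query for each $i$, and apply Lemma B.1 to the tests that accept when $p>q'$. Here $\omega=q'\le1/2$, so
$$\sum_i\eta_{i,t}(M_t)\le2\big(18\Lambda/\gamma+D(M_t)e^{-\lambda}\big),$$
where $D(M_t)$ is the maximum in the definition of density. Put $\eta_{i,t}=\mathbb E\,\eta_{i,t}(M_t)$. Since $\mathbb ED(M_t)\le e^\lambda$, we get $\sum_i\eta_{i,t}\le40\Lambda/\gamma$.

Next, release an extra flag $F$ at step $t$. If $X_t=1$ and $p>q'$, set $F=1$ with probability $(p-q')/((1-q')p)\le1$. Otherwise set $F=0$. Given the past, the law of $(W_t,F)$ does not depend on $s$, and:

* $\Pr[F=1]\le\eta_{i,t}(M_t)$;
* if $F=1$, then $X_t=1$;
* given $W_t$ and $F=0$, the probability that $X_t=1$ is $\min\{p,q'\}$.

By joint convexity, the divergence of the subsampled Gaussian pair is nondecreasing in its sampling rate. Hence the step is dominated by $\mathsf P(q',\sigma_2,\eta_{i,t}(M_t))$ for every history. Given $M$, the batches are independent, so (F1) shows that the product of these pairs dominates the mechanism.

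The divergence of this product is multilinear in the flag probabilities. As the $M_t$ are independent, averaging over $M$ replaces each $\eta_{i,t}(M_t)$ by its mean.

Finally, rotation preserves density and makes $\eta_{i,t}$ independent of $i$. ∎

## D Proof of Theorem 4.4

We begin with a reduction and a lemma that are also used in Appendix F.

**Bounded likelihood ratios.** Use (1) with $\sigma_1^2=\sigma_2^2=\sigma^2/2$. The assumption $\varepsilon(\kappa)\le1$ gives $\sigma\ge Cm^{3/2}$. By (F2), the pair $(\mathcal N(1,\sigma_2^2),\mathcal N(0,\sigma_2^2))$ is $(2\sqrt m/\sigma,\,e^{-m/2})$-close.

Replace these two laws of $Y_t$ by the pair from (F3). This changes each transcript law by at most $ETe^{-m/2}$ in total variation. Call the resulting laws $P$ for $s=1$ and $Q$ for $s=0$.

Write the likelihood ratio of the new pair at $Y_t$ as $1+\xi_t$. Under $Q$, the $Y_t$ are independent of each other and of the sampler, and
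$$\mathbb E\xi_t=0,\qquad|\xi_t|\le a:=4\sqrt m/\sigma .$$

**Lemma D.1.** *Suppose that $P$ and $Q$ describe a variable $Z$ with a common law, followed by $E$ rounds. Given $Z$ and any history, suppose that the likelihood ratio $f$ of round $j$ satisfies $|f-1|\le a$ and $\mathbb E_Q(f-1)^2\le a^2\kappa_j(Z)$. Suppose also that the $\kappa_j(Z)$ are independent with mean at most $\kappa$. If $\varepsilon:=6a\sqrt{m(m+E\kappa)}\le1$, then $P$ and $Q$ are $(\varepsilon,e^{-m})$-close.*

**Proof.** We have $a\le1/6$. For $|\alpha|\le1/a$, Taylor's theorem gives
$$f^\alpha\le1+\alpha(f-1)+4|\alpha(\alpha-1)|(f-1)^2 .$$
Take expectations one round at a time, and then over $Z$. The full likelihood ratio $\Gamma$ satisfies $\mathbb E_Q\Gamma^\alpha\le\exp(4|\alpha(\alpha-1)|a^2E\kappa)$.

Let $\theta=3m/\varepsilon\in[1,1/(2a)]$. Markov's inequality with $\alpha=1+\theta$ and $\alpha=-\theta$ bounds both $P[\Gamma>e^\varepsilon]$ and $Q[\Gamma<e^{-\varepsilon}]$ by
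$$\exp(8\theta^2a^2E\kappa-3m)\le e^{-m}.\qquad∎$$

The $\varepsilon$ of the lemma equals $24m\sqrt{m+E\kappa}/\sigma\le\varepsilon(\kappa)$. For large $C$, all additive errors here and in Appendix F total $O(ET2^{-m/2})\le\delta$.

**Proof of Theorem 4.4.** Consider one epoch, with transcript $\mathcal T=(M,W,Y)$. All probabilities below are under $Q$.

*Step 1: conditioning on the future.* Define
$$p_t=\Pr[\tau_i=t\mid M,\ S_{>t},\ W_{\le t},\ Y_{<t}].$$
The likelihood ratio of $\mathcal T$ is $f=\mathbb E[1+\xi_{\tau_i}\mid\mathcal T]$, so $|f-1|\le a$.

The variables $(Y_{\ge t},W_{>t})$ are generated from the conditioning variables of $p_t$ and fresh randomness. Hence $\mathbb E[X_t\mid\mathcal T,S_{>t}]=p_t$, and
$$f-1=\mathbb E\Big[\sum_tp_t\xi_t\ \Big|\ \mathcal T\Big].$$
Each $\xi_t$ has mean zero and is independent of $(S_1,\dots,S_T,M,W_{\le t},Y_{<t})$. The terms $p_t\xi_t$ are therefore orthogonal given $M$, and Jensen's inequality yields
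$$\mathbb E[(f-1)^2\mid M]\le a^2\sum_t\mathbb E[p_t^2\mid M].$$

Let $\kappa_i(M)$ be the supremum of the last sum over datasets and query methods, and let $\kappa_i=\mathbb E\kappa_i(M)$. Lemma D.1, with $Z$ the list of all logs, gives the claimed privacy. Under rotation, the $\kappa_i$ are equal by symmetry, and the next step applies conditionally on the rotation.

*Step 2: the average of $\kappa_i$.* Fix a nearly optimal attacker for each $i$ and each value of $M$, and write $p_{i,t}$ for its posterior. Let
$$B_{i,t}=\{p_{i,t}>10/t\},\qquad A_t=\sum_i\Pr[\tau_i=t,\ B_{i,t}].$$
Then $A_1=0$ and $A_t\ge\frac{10}t\sum_i\Pr[B_{i,t}]$.

For $t'<t$, condition on $M$ and on all batches other than $t$ and $t'$. This fixes the set $U=S_t\cup S_{t'}$, of size $2b$. The conditional law of $S_t$ is at most $D\pi_{1/2}$, with $\mathbb ED\le(2b+1)e^{2\lambda}$. Indeed, a uniform half of $U$ has density at most $2b+1$, and the two remaining log entries take at most $e^{2\lambda}$ values.

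Under this conditioning, $B_{i,t}$ is decided by a two-query test on $\mathbf 1_{S_t}$. Only $W_{t'}$ and $W_t$ require access to $S_t$, and the sum over $S_{t'}$ is the known sum over $U$ minus the sum over $S_t$.

Apply Lemma B.1 with $q=1/2$, $\gamma=\ln2$, and $2\lambda+\ln(2b+1)$ in place of $\lambda$. Its noise condition holds because $\sigma^2\ge C\Lambda\ell^3$. After removing the conditioning, we obtain
$$A_t\le2\sum_i\Pr[\tau_i=t',\ B_{i,t}]+O(\Lambda).$$
Averaging over $t'<t$ gives
$$A_t\le\frac2{t-1}\sum_i\Pr[B_{i,t}]+O(\Lambda)\le\frac25A_t+O(\Lambda),$$
so $A_t=O(\Lambda)$.

Finally, $\mathbb Ep_{i,t}=1/T$ implies $\mathbb Ep_{i,t}^2\le10/(tT)+\Pr[\tau_i=t,B_{i,t}]$. Summing over $t$ and averaging over $i$ gives
$$\frac1n\sum_i\kappa_i\le\frac{10\ln(eT)}T+O\Big(\frac\Lambda b\Big).\qquad∎$$

## E Proof of Theorem 3.1

By Cramér's theorem, a Gaussian has no non-Gaussian independent summand. The next lemma shows that every sufficiently small random vector is an approximate summand, in any dimension.

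**Lemma E.1.** *Let $V\in\mathbb R^d$ satisfy $\|V\|\le a$ almost surely, and let $\sigma_1\ge11a\sqrt m$. There is a random vector $V'$, independent of $V$, such that $V+V'$ is within total variation distance $3\cdot2^{-m/2}$ of $\mathcal N(0,\sigma_1^2I)$.*

**Proof.** Rescale so that $\sigma_1=1$. Then $e^{81ma^2/2}\le\sqrt2$. Let $\phi$ be the standard Gaussian density, and define the operator $(\mathcal Lg)(z)=g(z)-\mathbb Eg(z-V)$. The function
$$\nu=\sum_{k=0}^{m-1}\mathcal L^k\phi$$
has integral $1$. Its convolution with the law of $V$ is $(I-\mathcal L)\nu=\phi-\mathcal L^m\phi$.

Let $V_1,\dots,V_k$ be independent copies of $V$, where $k\le m$. For $u\in\mathbb C^k$, put
$$G(u)=\exp\Big(\sum_ju_j\langle z,V_j\rangle-\frac12\sum_{j,l}u_ju_l\langle V_j,V_l\rangle\Big).$$
Expanding the finite differences gives
$$\frac{\mathcal L^k\phi(z)}{\phi(z)}=(-1)^k\,\mathbb E\int_{[0,1]^k}\partial_1\cdots\partial_kG(u)\,du .$$

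Put $H(z)=\mathbb Ee^{9|\langle z,V\rangle|}$. Cauchy's estimate on polydiscs of radius $8$, together with independence of the $V_j$, gives
$$\frac{|\mathcal L^k\phi(z)|}{\phi(z)}\le8^{-k}e^{81k^2a^2/2}H(z)^k\le\Big(\frac{H(z)}4\Big)^k .$$
By Jensen's inequality, $\int H^m\phi\le2e^{81m^2a^2/2}\le2\cdot2^{m/2}$. Hence $\|\mathcal L^m\phi\|_1\le2\cdot2^{-m/2}$.

Where $H\le2$, the function $\nu$ is nonnegative. Where $H>2$, its negative part is at most $(H/2)^m\phi$. Its total negative mass is therefore at most $2\cdot2^{-m/2}$.

Let $V'$ have density proportional to $\nu_+$. This density is within $4\cdot2^{-m/2}$ of $\nu$ in $L^1$. The density of $V+V'$ is then within $6\cdot2^{-m/2}$ of $\phi$ in $L^1$, as required. ∎

**Proof of Theorem 3.1.** Let $r=(\sigma/(64m))^2$, so that $r\ge m$. Use (1) with $\sigma_1^2=\sigma_2^2=\sigma^2/2$. Fix a step and its query, and consider the centered contribution of the dummies,
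$$V=\sum_{j\ne i}(N_{j,t}-\mathbb EN_{j,t})\,\psi_t(x_j).$$
In law, $V=\sum_{l\le N}(u_l-\bar u)+(N-\mathbb EN)\bar u$. Here $N$ is Poisson with mean at most $r$, and the $u_l$ are i.i.d. in the unit ball with mean $\bar u$.

By Bernstein's inequality, $|N-\mathbb EN|\le\sqrt{rm}$ except with probability $2e^{-3m/8}$. In that case $N\le2r$. Given $N$, McDiarmid's inequality shows that the first sum has norm at most $\sqrt N+\sqrt{Nm}$, except with probability $e^{-m/2}$. Hence
$$\Pr\big[\|V\|>4\sqrt{rm}\big]\le3\cdot2^{-m/2}.$$

Since $44m\sqrt r\le\sigma/\sqrt2$, Lemma E.1 applies to $V\,\mathbf 1\{\|V\|\le4\sqrt{rm}\}$. It gives a vector $V'$ whose law depends only on the query values and the Poisson means. The map in the theorem computes
$$\widetilde W_t=\sum_{j\ne i}(y_{j,t}-\mathbb EN_{j,t})\,\psi_t(x_j)+V'=\sum_{j\in S_t\setminus\{i\}}\psi_t(x_j)+V+V',$$
and combines it with $Y_t$ as in Section 2.2.

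The dummies of step $t$ are independent of the sampler and of all earlier answers. Conditioned on these, the laws of $\widetilde W_t$ and $W_t$ are therefore within $6\cdot2^{-m/2}$ in total variation. Coupling the steps one at a time completes the proof. ∎

## F Proof of Theorem 4.5 and Proposition 4.6

**Proof of Theorem 4.5.** Let $U$ be the set of records that violate the guarantee, and suppose that $|U|\ge K$. Put $\theta=K/|U|\le1$. In each epoch, pad with $\mathbb EN_{j,t}=\theta/T$ for $j\in U$, and with $N_{j,t}=0$ otherwise. The expected number of dummies per step is $K/T$, and $\sigma\ge Cm^{3/2}$, so Theorem 3.1 applies.

Within one epoch, define
$$p_j(t)=\Pr[\tau_j=t\mid M,y_{-j}],\qquad\eta_j=\Pr[p_j(\tau_j)>6/T].$$
As a function of $t$, the likelihood of row $y_j$ given $\tau_j=t$ is proportional to $y_{j,t}$. Hence the posterior of $\tau_j$ given $(M,y)$ is proportional to $p_j(t)\,y_{j,t}$.

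Consider a reference experiment with the same law of $M$ and the same padding, in which the positions are uniform, mutually independent, and independent of $M$. The KL divergence of the true experiment from this one is $\Delta$. In the reference experiment, the positions are independent given $(M,y)$, with laws $R_j(t)\propto y_{j,t}$. The chain rule, and superadditivity of KL divergence against a product measure, give
$$\Delta\ge\sum_{j\in U}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\tau_j\mid M,y)\,\big\|\,R_j\big).\tag{4}$$

Suppose that $p_j(\tau_j)>6/T$, that $j$ has exactly one dummy, and that the dummy falls at a position $t'$ with $p_j(t')\le2/T$. At least half of all positions satisfy the last condition, so this event has probability at least $\eta_j\theta/(2e)$.

On this event, $R_j$ is uniform on two points, while the true posterior gives one of them mass at least $3/4$. By Pinsker's inequality, the divergence is at least $1/8$. Thus (4) yields
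$$\frac1{|U|}\sum_{j\in U}\eta_j\le\frac{16e\Delta}{\theta|U|}\le\frac{44\Delta}K .$$
Choose $i\in U$ with $\eta_i\le44\Delta/K$. Then $\mathbb E\|p_i\|_2^2=\mathbb Ep_i(\tau_i)\le\kappa$.

Now take the pair of Theorem 3.1 for record $i$, and make the replacement from Appendix D. Let $Z$ consist of $(M,y_{-i})$ for all epochs. Given $Z$, the epochs are independent, and each has likelihood ratio $f=1+\sum_tp_i(t)\xi_t$. Therefore
$$|f-1|\le a,\qquad\mathbb E_Q[(f-1)^2\mid Z]\le a^2\|p_i\|_2^2 .$$
Lemma D.1 and Theorem 3.1 give $\delta^i_{\mathcal B}(\varepsilon(\kappa))\le\delta$, which contradicts $i\in U$.

With rotation, all records have the same privacy curve, so $U$ is either empty or $[n]$. Taking $K=\min\{n,\,T(\sigma/(64m))^2\}$ proves the last assertion. ∎

**Proof of Proposition 4.6.** Draw the positions independently and uniformly. With probability $\eta$, independently of the positions, publish either the $T$ checksums or the entire assignment, whichever is shorter. Then $\Delta=I(\tau;M)\le\eta T\min\{\lambda_*,b\ln T\}$.

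Recall that $\mathcal N(u,1)$ and $\mathcal N(0,1)$ are at total variation distance $\Omega(\min\{1,u\})$. We use two attacks.

First, with probability at least $1/2$, at least $\lfloor E\eta\rfloor\ge E\eta/2$ epochs publish. Except with probability $\beta$, the attack of Appendix A extracts one sample of $\mathcal N(s,\sigma^2)$ from each such epoch. This gives
$$\delta^i_{\mathcal B}(0)\ge\Omega\big(\min\{1,\sqrt{E\eta}/\sigma\}\big)-2\beta .$$

Second, let the query be $1$ on record $i$ and $0$ on all others. The sum of all answers has law $\mathcal N(sE,\,ET\sigma^2)$, which gives
$$\delta^i_{\mathcal B}(0)\ge\Omega\big(\min\{1,\sqrt{E/T}/\sigma\}\big).$$
The larger of the two bounds proves the proposition. ∎
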